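# Learning Linear Thresholds from Label Proportions of Arbitrary Bags under Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider proper learning of linear threshold functions (LTFs) from label proportions, where the data comes in bags and only the fraction of positive labels in each bag is revealed. For worst-case satisfiable instances, Saket [22] gave a $(1/12)$-approximation for bags of size at most 3, and proved that beating $1/q$ by a constant is NP-hard for bags of size $q$. Larger bags, and the $\ell_1$ and $\ell_2^2$ deviation objectives, were left open.

We show that one condition on the individual feature-vectors removes this hardness. Suppose that a random member of a random bag has a log-concave distribution. Then for every fixed $q$ and $\varepsilon$, a polynomial time algorithm finds an LTF whose probability of satisfying a bag is within $\varepsilon$ of the best. The vectors of a bag may depend on each other arbitrarily, and the proportions may be arbitrary. For the two deviation objectives the same holds with no bound on the bag size. The exponent of the polynomial depends on $q$ and $\varepsilon$ and is very large. The proof rests on a decomposition theorem: every isotropic log-concave vector is the sum of an $O(1/\eta)$-subgaussian vector and a vector with second moment at most $\eta^2$ in every direction.

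We also show that time $\mathrm{poly}(d,1/\varepsilon)$ in dimension $d$ is impossible unless NP = RP, even for satisfiable bags of size at most 4 whose members are all standard Gaussian.

## 1 Introduction

In *learning from label proportions* (LLP) the training data is grouped into *bags*, and the learner is told only what fraction of each bag has label 1. It must still output a classifier for individual feature-vectors. A classifier *satisfies* a bag if it assigns label 1 to exactly the stated fraction. This paper concerns *linear threshold functions* (LTFs) $\mathsf{pos}(\langle w,x\rangle-\theta)$ on $\mathbb R^d$, where $\mathsf{pos}(t)=\mathbb 1_{\{t>0\}}$.

Suppose some LTF satisfies all the bags. Saket showed how to satisfy a $(2/5)$-fraction of them when they have size at most 2 [21], and a $(1/12)$-fraction when they have size at most 3 [22]. He also showed that satisfying a $(1/q+\varepsilon)$-fraction of bags of size $q$ is NP-hard [22]. That paper ends by asking for algorithms for $q\ge4$, and for objectives that measure the deviation between given and predicted proportions.

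A hard instance involves two adversarial choices: the feature-vectors, and the way they are grouped. The algorithms we know of that provably reach accuracy close to 1 assume that the members of a bag are sampled independently, possibly conditioned on their labels. But bags are often formed by region, by time, or by a shared feature value, and their members are then strongly dependent. This raises the question: *if each feature-vector on its own is well distributed, can LTFs be learned efficiently no matter how the bags are formed?*

We answer yes for every log-concave distribution, every fixed bag size and every fixed accuracy. The difficulty is that a bag inherits almost nothing from its members. A sum of three dependent standard Gaussian vectors can have any centered subgaussian law, up to a constant scaling [14], including a discrete one. A sum of dependent log-concave vectors can have exponential tails as well. So the bag as a whole has neither isoperimetry nor subgaussian tails.

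### 1.1 Previous Related Work

Yu et al. [26] formalized LLP and proved generalization bounds for fitting the observed proportions. Our algorithm carries out that fit efficiently under our distributional assumption. Worst-case hardness beyond [21, 22] appears in [13], and limits on boosting in [18].

The closest positive result is by Brahmbhatt, Saket and Raghuveer [3]. They learn LTFs over Gaussian features when the members of a bag are independent given their labels. Bags of independent examples are also the setting of [5]. These algorithms are far faster than ours, and they rely on the independence.

For bags of size 1 our problem is proper agnostic learning of halfspaces. Polynomial regression gives an improper learner under log-concave marginals [15]. Proper learners with error $\mathrm{OPT}+\varepsilon$ are known under Gaussian marginals [11], also for functions of several halfspaces [24]. Zheng [27] obtains error $O(\mathrm{OPT})+\varepsilon$ properly under log-concave marginals. These results need the whole input to have the stated distribution, so they do not apply to a dependent bag.

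Several ideas come from earlier work.

- Splitting the SDP matrix into psd parts, one for each local event, is the idea of [22].
- Entropy as a potential for rounding goes back to [2, 4]. Our use of it resembles online learning of quantum states [1].
- Diakonikolas, Hopkins, Pensia and Tiegel [10] used Gaussian comparison to bound pseudo-moments of subgaussian data.
- We rely on theorems of van Handel [25], of Hua, Song and Tudose [14], and of Guan [12].
- Appendix A adapts the proof of Cramér's decomposition theorem [7] and a second moment argument of Diaconis and Freedman [9].

### 1.2 Problem Definition

A *bag distribution* $\mathcal D$ is a distribution over pairs $(B,\sigma)$, where $B$ is a finite nonempty multiset in $\mathbb R^d$ and $\sigma\in[0,1]$. Its *marginal* is the law of a uniformly random member of a random bag. For a classifier $F$, let $F(B)$ be the average of $F$ over $B$. Thus $F$ satisfies $(B,\sigma)$ if $F(B)=\sigma$.

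We also use finite instances, as in [22]. An instance of LLP-LTF$[q]$ has vectors $x_1,\dots,x_n$ and $m$ bags, each a set of at most $q$ indices. We allow bag $\ell$ any reward $f_\ell\in[0,1]$ that depends on the labels given to its members. The indicator of being satisfied is one such reward. The *value* of an LTF is its average reward.

The instance is *$\Delta$-spread*, for $\Delta\ge1$, if each index lies in at most $\Delta m/n$ bags. Every partition into bags of size at most $q$ is $q$-spread. We write $\mathrm{OPT}_\gamma$ for the largest value of $\mathsf{pos}(\langle w,\cdot\rangle-\theta)$, over unit $w$ and real $\theta$, when a bag earns its reward only if all its members have $|\langle w,x\rangle-\theta|\ge\gamma$.

A random vector $s$ is *$\rho$-subgaussian* if $\mathsf E\exp(\langle a,s\rangle^2/\rho^2)\le2$ for all unit $a$. For a function $K:(0,1)\to[1,\infty)$, we call $x$ *$K$-nearly subgaussian* if $\mathsf Exx^{\mathsf T}\preceq I$ and, for every $\eta\in(0,1)$, we can write
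$$x=s+e,\qquad s\text{ is }K(\eta)\text{-subgaussian},\qquad \mathsf E\,ee^{\mathsf T}\preceq\eta^2I. \tag{1}$$
The parts may be dependent and may use extra randomness. The algorithm never sees them.

**Choice of objective.** Our guarantees are at the level of bags, because arbitrary bags need not determine the individual labels. For a Gaussian vector $g$, the bag $\{g,-g\}$ has proportion $1/2$ under every nonconstant homogeneous LTF.

### 1.3 Our Results

**Theorem 1.1.** *Let $\mathcal D$ be a bag distribution on $\mathbb R^d$ whose marginal is log-concave, with unknown mean and covariance. Fix $\varepsilon\in(0,1/2)$. Given independent samples from $\mathcal D$, each of the following can be done with probability at least $0.9$.*

1. *If all bags have size at most $q$, find in time $d^{C(q,\varepsilon)}$ an LTF $F$ that maximizes $\Pr_{\mathcal D}[F(B)=\sigma]$ over LTFs up to an additive $\varepsilon$. One can take $C(q,\varepsilon)=2^{(q/\varepsilon)^{O(q)}}$.*
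2. *For bags of any size and $p\in\{1,2\}$, find an LTF $F$ that minimizes $\mathsf E_{\mathcal D}|F(B)-\sigma|^p$ over LTFs up to an additive $\varepsilon$. The time is $d^{C(\varepsilon)}$, apart from reading the bags.*

In particular, if $\mathcal D$ in part 1 is consistent with an LTF, the output satisfies a $(1-\varepsilon)$-fraction of the bags. The theorem follows from the next two. In the first, an adversary may form the bags after seeing all the vectors.

**Theorem 1.2.** *For all $q,\Delta,K$ and $\gamma,\varepsilon\in(0,1/2)$ there are a constant $C$ and a randomized algorithm with the following property. Let $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge d^C$, be $K$-nearly subgaussian vectors that fall into mutually independent groups of size at most $q$. With probability at least $0.97$ over the vectors, the following holds for every $\Delta$-spread instance of LLP-LTF$[q]$ on them. The algorithm runs in time $\mathrm{poly}(n,m)\,d^C$, and with probability at least $0.99$ outputs an LTF of value at least $\mathrm{OPT}_\gamma-\varepsilon$.*

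**Theorem 1.3.** *Let $x$ be isotropic and log-concave, or centered with Poincaré constant at most 1. Then $x$ is $K$-nearly subgaussian with $K(\eta)=C/\eta$, for an absolute constant $C$.*

Theorem 1.2 also covers some heavy tails. Suppose $x$ has independent centered coordinates with variances at most 1 and third absolute moments at most $\kappa$. Truncating and recentering the coordinates gives (1) with $K(\eta)=O(1+\kappa/\eta^2)$. For fixed $K$, the class is closed under mixtures and linear contractions.

Our last result limits the dependence on $\varepsilon$.

**Theorem 1.4.** *Unless NP = RP, no algorithm achieves part 1 of Theorem 1.1 in time $\mathrm{poly}(d,1/\varepsilon)$. This holds even when $q=4$, every feature-vector has law $N(0,I)$, and some LTF satisfies the bags with probability 1.*

### 1.4 Overview of the Algorithm

The algorithm of [22] relaxes $ww^{\mathsf T}$ to a psd matrix and rounds it with a Gaussian vector. We do the same with a constant tensor power of $ww^{\mathsf T}$. For each bag, this matrix is split into psd parts indexed by the possible values of $(\langle w,x\rangle)_{x\in B}$. The traces of the parts form a *local distribution* over these values. Gaussian rounding loses little if most local distributions are nearly Gaussian. We obtain this in three steps.

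*Flat solutions.* Call a solution *flat* if every form $\langle w^{\otimes a},Aw^{\otimes b}\rangle$ of bounded degree with operator norm $\|A\|\le1$ has tiny variance. We take the solution of largest von Neumann entropy. If it is not flat, we find a violating form and branch on its value. Each step has constantly many branches and lowers the entropy by a constant. The entropy starts at $O(\log d)$, so the search has polynomial size.

*Subgaussian directions.* Up to scaling and discretization, a centered subgaussian vector $z$ can be completed to a Gaussian vector $g=z+\xi$, where $\xi$ given $z$ is a Lipschitz image of a Gaussian. We show that the conditional moments of $\xi$ are forms of bounded operator norm. Under a flat solution they are almost constant, so $\langle w,z\rangle$ and $\langle w,\xi\rangle$ behave like independent variables with a Gaussian sum. As in Cramér's theorem, $\langle w,z\rangle$ must then be nearly Gaussian.

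*Bags.* Property (1) survives linear combinations of arbitrarily dependent vectors, and log-concavity does not. This is why Theorem 1.3 is needed. The error $e$ may have norm of order $\eta\sqrt d$ and has no controlled higher moments. It does no harm, because the SDP is tied to the data only by quadratic constraints. To prove Theorem 1.3 we reveal noisy coordinates of $x$ one at a time, and let $e$ collect the running estimates.

### 1.5 Overview of Hardness

The hard bags consist of reflections of a single Gaussian vector, so every member is Gaussian. A bag of size 2 tests a linear equation on $w$. A bag of size 4 tests that one of two given coordinates of $w$ vanishes. Together they express 1-in-3 SAT.

**Organization of the paper.** Sec. 2 states the known results we use and proves Theorem 1.3. Sec. 3 proves Theorem 1.2, with two lemmas deferred to Appendices A and B. Sec. 4 proves Theorem 1.4. Theorem 1.1 is derived in Appendix C.

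## 2 Preliminaries

We assume $d\ge2$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_1$ the trace norm. We write $\|z\|_\Sigma^2=z^{\mathsf T}\Sigma z$. The letter $g$ denotes a standard Gaussian vector. As is customary, we ignore numerical precision in real arithmetic and in solving convex programs.

Write $z\preceq_{\rm cx}g$ if $\mathsf Ef(z)\le\mathsf Ef(g)$ for all convex $f$.

**Theorem 2.1.** *(a) ([25, Thm. 1.1]) There is an absolute $c_1\ge1$ such that every centered $\rho$-subgaussian $s$ satisfies $s/(c_1\rho)\preceq_{\rm cx}g$.*

*(b) ([14, Prop. 3.3], with [6]) If $z$ is finitely supported and $2z\preceq_{\rm cx}g$, there is a coupling $g=z+\xi$ with the following property. Conditioned on any value of $z$, the vector $\xi$ has mean zero and is distributed as a 1-Lipschitz image of a standard Gaussian vector.*

For a centered $x\in\mathbb R^N$ independent of $g$, let
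$$\omega_x(t)=\mathsf E\big\|\mathsf E[x\mid\sqrt t\,x+g]\big\|^2,\qquad A_t=\mathrm{Cov}(x\mid\sqrt t\,x+g).$$
Then $\omega_x(0)=0$. The identity $\omega_x'(t)=\mathsf E\,\mathrm{tr}A_t^2$ is standard when $x$ has all moments.

**Theorem 2.2** ([12], see also [16]). *There is an absolute $c_2\ge1$ such that every isotropic log-concave $x\in\mathbb R^N$ has $\mathsf E\,\mathrm{tr}A_t^2\le c_2N$ for all $t>0$. Hence $\omega_x(t)\le c_2Nt$.*

**Theorem 2.3** ([19]). *Given a bilinear form on real $N\times N$ matrices, one can find in polynomial time two orthogonal matrices at which it is at least $c_3$ times its maximum over pairs of matrices of norm at most 1. Here $c_3\in(0,1)$ is absolute.*

A *positive functional* of degree $4k$ is a linear functional on real polynomials of degree at most $4k$ that is nonnegative on squares. It is a *pseudo-expectation*, written $\tilde{\mathsf E}$, if it maps 1 to 1. Positive functionals obey the Cauchy–Schwarz inequality. So the pseudo-covariance $\widetilde{\mathrm{Cov}}$ is a psd bilinear form on polynomials of degree at most $2k$. In one variable, a positive functional of degree $4k$ agrees with some measure on all polynomials of degree at most $k$ (see [8]).

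For a psd matrix $R$ of trace 1, let $H(R)=-\mathrm{tr}(R\log R)$. The quantum Pinsker inequality gives
$$H\big(\tfrac12(R+R')\big)\ge\tfrac12H(R)+\tfrac12H(R')+\tfrac18\|R-R'\|_1^2. \tag{2}$$

### 2.1 A decomposition of log-concave vectors

**Lemma 2.4.** *Let $x\in\mathbb R^d$ be centered with finite second moments, and let $t,\lambda>0$. Suppose that $\omega_{Px}(t)\le\lambda\,\mathrm{rank}(P)$ for every orthogonal projection $P$. Then $x=s+e$, where $s$ is $(4/\sqrt t)$-subgaussian and $\mathsf E\,ee^{\mathsf T}\preceq2\lambda I$.*

*Proof.* Let $\mathcal C$ be the set of matrices $\mathsf E\,ee^{\mathsf T}$ arising from decompositions $x=s+e$ in which $s$ is $(4/\sqrt t)$-subgaussian. It is convex, since an independent coin can choose between two decompositions. We claim that for each psd $W$ of trace 1, some $Z\in\mathcal C$ has $\mathrm{tr}(WZ)\le\lambda$.

Work in an eigenbasis of $W$, with eigenvalues $W_1\ge\dots\ge W_d\ge W_{d+1}=0$. Let $Y=\sqrt t\,x+g$, and let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$. Define
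$$e_i=\mathsf E[x_i\mid\mathcal F_i],\qquad \hat g_i=\mathsf E[g_i\mid\mathcal F_i],\qquad s=x-e.$$
Since $Y_i$ is $\mathcal F_i$-measurable, $\sqrt t\,e_i+\hat g_i=Y_i$. Therefore
$$s=(\hat g-g)/\sqrt t.$$

The variable $g_i$ is independent of $\mathcal F_{i-1}$. By Jensen's inequality, $\mathsf E[\exp(a_i\hat g_i)\mid\mathcal F_{i-1}]\le\exp(a_i^2/2)$. Iterating gives $\mathsf E\exp\langle a,\hat g\rangle\le\exp(\|a\|^2/2)$ for all $a$. So $\hat g$, like $g$, is 2-subgaussian, and $s$ is $(4/\sqrt t)$-subgaussian.

For every $N\le d$, Jensen's inequality and the hypothesis give
$$\sum_{i\le N}\mathsf Ee_i^2\le\sum_{i\le N}\mathsf E\big(\mathsf E[x_i\mid\mathcal F_N]\big)^2\le\lambda N.$$
Summation by parts now proves the claim:
$$\mathsf E\,e^{\mathsf T}We=\sum_N(W_N-W_{N+1})\sum_{i\le N}\mathsf Ee_i^2\le\lambda\sum_NN(W_N-W_{N+1})=\lambda.$$

Suppose $\mathcal C$ missed the open convex set $\{Z:Z\prec2\lambda I\}$. A separating hyperplane would give a psd $W$ of trace 1 with $\mathrm{tr}(WZ)\ge2\lambda$ on all of $\mathcal C$. This contradicts the claim. $\square$

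**Proof of Theorem 1.3.** Both hypotheses pass to orthogonal projections, and both imply $\mathsf Exx^{\mathsf T}\preceq I$. So it suffices to show $\omega_x(t)\le c_2Nt$ in dimension $N$, and to apply Lemma 2.4 with $t=\eta^2/(2c_2)$. In the log-concave case this is Theorem 2.2.

In the Poincaré case, let $\mu(Y)=\mathsf E[x\mid Y]$ for $Y=\sqrt t\,x+g$. For fixed $g$, the map $x\mapsto\mu(\sqrt t\,x+g)$ has Jacobian $tA_t$. Cauchy–Schwarz and the Poincaré inequality give
$$\omega_x(t)=\mathsf E\langle x,\mu(Y)\rangle\le\sqrt N\,\big(t^2\,\mathsf E\,\mathrm{tr}A_t^2\big)^{1/2}=t\sqrt{N\omega_x'(t)}.$$
Thus $(-1/\omega_x)'\ge1/(Nt^2)$ wherever $\omega_x>0$. Integrating from $t$ to $\infty$ gives $\omega_x(t)\le Nt$. $\square$

## 3 Algorithm for LLP-LTF[q]

We prove Theorem 1.2 with $21\varepsilon$ in place of $\varepsilon$. Set
$$L=\frac2\gamma,\quad b=1+\sqrt{\frac{2\Delta}\varepsilon},\quad M=\frac{2qL}{\varepsilon^2},\quad\alpha=\frac{\varepsilon}{(bM)^q},\quad\beta=\frac\alpha{qM},\quad\eta=\frac\beta\Delta,\quad\rho=4qM\Delta K(\eta). \tag{3}$$
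Let $k$ be the least even integer with $k\ge(C_0\rho/\alpha)^6$, for a large absolute constant $C_0$. Let $\delta=k^{-4k}$.

Write bag $\ell$ as a tuple $(x_{\ell,1},\dots,x_{\ell,q})$, repeating a member if needed. Put $X_\ell w=(\langle w,x_{\ell,a}\rangle)_{a\le q}$. A bag is *short* if its members have norm at most $r=\sqrt{100\Delta d/\varepsilon}$. For $n\ge d^{O(k)}$, each of the following events has probability at least $0.99$.

- **(E1)** At most $\varepsilon n/\Delta$ of the vectors have norm above $r$. This is Markov's inequality.
- **(E2)** For every unit $w$, at most $\varepsilon n/\Delta$ of the vectors have $|\langle w,x_i\rangle|>b-1$. The expected fraction is at most $\varepsilon/(2\Delta)$ by Chebyshev's inequality. The VC bound, with symmetrization over the independent groups, makes the deviation $O(q\sqrt{d\log n/n})$ uniformly in $w$.

In a $\Delta$-spread instance, each of these exceptional sets meets at most an $\varepsilon$-fraction of the bags.

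### 3.1 SDP Relaxation

For a threshold $\theta$ and $y\in\mathbb R^q$, define
$$\phi_\ell(y)=f_\ell\big((\mathsf{pos}(y_a-\theta))_a\big)\cdot\min\Big\{1,\ L\min_a|y_a-\theta|,\ (b-\|y\|_\infty)_+\Big\}.$$
This function takes values in $[0,1]$, vanishes outside $[-b,b]^q$, and is $L$-Lipschitz in $\ell_\infty$. Moreover, $\phi_\ell(X_\ell w)$ is at most the reward of $\mathsf{pos}(\langle w,\cdot\rangle-\theta)$ on bag $\ell$.

Let $\tilde w=(1,w)$ and $\mathcal Y=(\beta\mathbb Z\cap[-r,r])^q$. To a linear functional $\tilde{\mathsf E}$ of degree $4k$ in $w$ we attach the matrix
$$R=4^{-k}\,\tilde{\mathsf E}\big[(\tilde w\tilde w^{\mathsf T})^{\otimes2k}\big].$$
It is psd exactly when the functional is positive. The relaxation is in Fig. 1. Constraint (4) implies $\mathrm{tr}R=1$.

> **Variables:** a functional $\tilde{\mathsf E}$ with matrix $R\succeq0$. For each short bag $\ell$ and each $y\in\mathcal Y$, a functional $\tilde{\mathsf E}_{\ell,y}$ with matrix $R^{\ell,y}\succeq0$. Write $\pi_{\ell,y}=\tilde{\mathsf E}_{\ell,y}[1]$.
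> $$\tilde{\mathsf E}[1]=1,\qquad\tilde{\mathsf E}[(\|w\|^2-1)p]=0\quad\text{whenever }\deg p\le4k-2 \tag{4}$$
> $$\textstyle\sum_yR^{\ell,y}=R\quad\text{for all short }\ell \tag{5}$$
> $$\tilde{\mathsf E}_{\ell,y}\big[(\langle w,x_{\ell,a}\rangle-y_a)^2\big]\le\beta^2\pi_{\ell,y}\quad\text{for all }\ell,y,a \tag{6}$$
> $$\textstyle\frac1m\sum_{\ell\text{ short}}\sum_y\pi_{\ell,y}\,\phi_\ell(y)\ge\tau \tag{7}$$

Figure 1: SDP$(\theta,\tau)$.

**Feasibility.** Assume (E1) and (E2), and let $(w^*,\theta^*)$ attain $\mathrm{OPT}_\gamma$. Clip $\theta^*$ to $[-b,b]$, and let $\theta$ be the nearest multiple of $\gamma$. Consider a bag that has margin $\gamma$ and satisfies $\|X_\ell w^*\|_\infty\le b-1$. It keeps its labels, and its margin stays at least $\gamma/2$. So $\phi_\ell(X_\ell w^*)$ equals its reward.

Let $\tilde{\mathsf E}$ be evaluation at $w^*$. Let $\tilde{\mathsf E}_{\ell,y}=\tilde{\mathsf E}$ when $y$ is $X_\ell w^*$ rounded towards zero, and let it be 0 for the other $y$. Then (4)–(6) hold. The two exceptional sets cost at most $\varepsilon$ each, and rounding costs at most $L\beta\le\varepsilon$. So (7) holds for some multiple $\tau$ of $\varepsilon$ with
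$$\tau\ge\mathrm{OPT}_\gamma-4\varepsilon. \tag{8}$$

### 3.2 SDP Algorithm and analysis

For a matrix $A$ on $(\mathbb R^{d+1})^{\otimes k}$, let $p_A(w)=\langle\tilde w^{\otimes k},A\tilde w^{\otimes k}\rangle$. A pseudo-expectation is *$\delta$-flat* if $\widetilde{\mathrm{Var}}(p_A)\le\delta$ whenever $\|A\|\le1$. Every form $\langle w^{\otimes i},A'w^{\otimes j}\rangle$ with $i,j\le k$ equals some $p_A$ with $\|A\|=\|A'\|$.

Apply Theorem 2.3 to the form $(U,V)\mapsto\widetilde{\mathrm{Cov}}(p_U,p_V)$, and keep the output matrix with the larger variance. By Cauchy–Schwarz, this finds $A$ with $\|A\|\le1$ and
$$\widetilde{\mathrm{Var}}(p_A)\ge c_3\max_{\|A'\|\le1}\widetilde{\mathrm{Var}}(p_{A'}). \tag{9}$$
Let $\nu=c_34^{-k}\delta$. The algorithm is in Fig. 2.

> For every $\theta\in\gamma\mathbb Z\cap[-b-1,b+1]$ and $\tau\in\varepsilon\mathbb Z\cap[-4\varepsilon,1]$, run the following search, starting from SDP$(\theta,\tau)$.
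>
> 1. If the current program is infeasible, return. Otherwise find a solution that maximizes $H(R)$.
> 2. Find $A$ as in (9).
> 3. If $\widetilde{\mathrm{Var}}(p_A)>\nu$, then for each multiple $a$ of $\sqrt\nu/2$ in $[-2^k,2^k]$, recurse with the added constraint $\tilde{\mathsf E}[(p_A-a)^2]\le\nu/4$.
> 4. Otherwise let $v=\tilde{\mathsf E}w$. Draw $\lceil5/\varepsilon\rceil$ samples $\hat w\sim N\big(v,\tilde{\mathsf E}[(w-v)(w-v)^{\mathsf T}]\big)$, and record the LTFs $\mathsf{pos}(\langle\hat w,\cdot\rangle-\theta)$.
>
> Output the recorded LTF of largest value.

Figure 2: Algorithm $\mathcal A$.

Let $\mathcal P$ be the set of $\delta$-flat pseudo-expectations of degree $4k$, in a variable $u\in\mathbb R^d$, with $\tilde{\mathsf E}u=0$ and $\tilde{\mathsf E}\|u\|^{2j}\le1$ for all $j\le2k$.

**Lemma 3.1.** *Each search has $d^{k^{O(k)}}$ nodes. If the solution built from $w^*$ is feasible at the root, the search reaches Step 4. Whenever Step 4 is reached, the substitution $u=(w-v)/2$ turns $\tilde{\mathsf E}$ into a member of $\mathcal P$.*

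*Proof.* Let $R$ be optimal at a node, and let $R'$ be feasible at one of its children. The pseudo-expectation of $(p_A-a)^2$ exceeds $\nu$ under $R$ and is at most $\nu/4$ under $R'$. Let $J$ be the projection onto the constant coordinate of $\tilde w^{\otimes k}$. Then
$$(p_A-a)^2=\langle\tilde w^{\otimes2k},(A-aJ)^{\otimes2}\tilde w^{\otimes2k}\rangle,\qquad\|(A-aJ)^{\otimes2}\|\le4^{k+1}.$$
Hence $\|R-R'\|_1\ge4^{-2k-2}\nu$. The midpoint of $R$ and $R'$ is feasible at the parent, so (2) gives
$$H(R')\le H(R)-\tfrac14\|R-R'\|_1^2\le H(R)-k^{-O(k)}.$$
Since $0\le H\le2k\log(d+1)$, the depth is $k^{O(k)}\log d$. Each node has $k^{O(k)}$ children, which proves the first claim.

We have $|p_A(w^*)|\le2^k$. So if $w^*$ is feasible at a branching node, it is feasible at one of its children. Following such children leads to Step 4.

At Step 4, (9) shows that $\tilde{\mathsf E}$ is $4^{-k}\delta$-flat in $w$. Since $\|v\|\le1$, the linear map $(1,w)\mapsto(1,u)$ has norm at most $\sqrt2$. Thus $p_A(u)=p_{A'}(w)$ with $\|A'\|\le2^k\|A\|$, and $\tilde{\mathsf E}$ is $\delta$-flat in $u$. Finally,
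$$1-\|u\|^2=\tfrac14\|w+v\|^2+\tfrac12(1-\|v\|^2)+\tfrac12(1-\|w\|^2).$$
Multiplying by $\|u\|^{2j-2}$ and using (4) gives $\tilde{\mathsf E}\|u\|^{2j}\le\tilde{\mathsf E}\|u\|^{2j-2}$. $\square$

For $\tilde{\mathsf E}\in\mathcal P$ let $\Sigma=\tilde{\mathsf E}uu^{\mathsf T}$, so that $\mathrm{tr}\,\Sigma\le1$. The following quantities measure how far a linear form in $u$ is from Gaussian:
$$\mathrm{def}(s)=\Big|\sum_{j<k}\frac{\mathrm i^j\,\tilde{\mathsf E}\langle u,s\rangle^j}{j!}-\exp\big(-\tfrac12\|s\|_\Sigma^2\big)\Big|+\frac{\tilde{\mathsf E}\langle u,s\rangle^k}{k!},$$
$$\mathrm{gap}(z)=\min\Big\{2,\ \inf_s\big(\mathrm{def}(s)+2\|z-s\|_\Sigma\big)\Big\}.$$
For $c\in[-M,M]^q$ put $z_{\ell,c}=2\sum_ac_ax_{\ell,a}$. Expectations over $c$ are uniform on this cube. The next two lemmas are proved in Appendices A and B.

**Lemma 3.2.** *If $\tilde{\mathsf E}\in\mathcal P$ and $s$ is centered and $\rho$-subgaussian, then $\Pr[\mathrm{def}(s)\le\alpha]\ge1-\alpha$.*

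**Lemma 3.3.** *For $n\ge d^{O(k)}$, with probability at least $0.99$ over the vectors, every $\Delta$-spread instance and every $\tilde{\mathsf E}\in\mathcal P$ satisfy $\frac1m\sum_\ell\mathsf E_c\,\mathrm{gap}(z_{\ell,c})\le11\alpha$.*

The gap controls the loss in rounding.

**Lemma 3.4.** *At Step 4, every short bag $\ell$ satisfies*
$$\sum_y\pi_{\ell,y}\phi_\ell(y)-\mathsf E\,\phi_\ell(X_\ell\hat w)\le4\varepsilon+(bM)^q\big(\mathsf E_c\,\mathrm{gap}(z_{\ell,c})+\alpha\big).$$

*Proof.* Let $Y\in\mathcal Y$ have the law $(\pi_{\ell,y})_y$. We first compare the characteristic functions of $Y$ and $X_\ell\hat w$.

Fix $c$, and write $z=z_{\ell,c}$ and $h_y=\langle c,y-X_\ell v\rangle$. Then $\langle u,z\rangle-h_y=\langle c,X_\ell w-y\rangle$. By (6) and the triangle inequality,
$$\sum_y\tilde{\mathsf E}_{\ell,y}(\langle u,z\rangle-h_y)^2\le(qM\beta)^2=\alpha^2. \tag{10}$$

Fix any $s\in\mathbb R^d$. For each $y$, choose a measure on $\mathbb R$ whose moments of order $j\le k$ are $\tilde{\mathsf E}_{\ell,y}\langle u,s\rangle^j$. These measures define a real random variable $U$ jointly with $Y$. By (5), $\mathsf EU^j=\tilde{\mathsf E}\langle u,s\rangle^j$ for $j\le k$. Since $k$ is even, Taylor's theorem gives
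$$\big|\mathsf E\exp(\mathrm iU)-\exp(-\tfrac12\|s\|_\Sigma^2)\big|\le\mathrm{def}(s).$$
By (5), (10) and the triangle inequality,
$$\mathsf E(U-h_Y)^2=\sum_y\tilde{\mathsf E}_{\ell,y}(\langle u,s\rangle-h_y)^2\le(\|z-s\|_\Sigma+\alpha)^2.$$
The vector $\hat w$ has mean $v$ and covariance $4\Sigma$, so $\langle c,X_\ell(\hat w-v)\rangle\sim N(0,\|z\|_\Sigma^2)$. The functions $\exp(\mathrm it)$ and $\exp(-t^2/2)$ are 1-Lipschitz. Combining these facts and optimizing over $s$ gives
$$\big|\mathsf E\exp(\mathrm i\langle c,Y\rangle)-\mathsf E\exp(\mathrm i\langle c,X_\ell\hat w\rangle)\big|\le\mathrm{gap}(z_{\ell,c})+\alpha. \tag{11}$$

Now let $\zeta\in\mathbb R^q$ have independent coordinates with the Fejér density $(1-\cos Mt)/(\pi Mt^2)$. Its characteristic function vanishes outside $[-M,M]^q$, and $\Pr[|\zeta_a|>t]\le2/(Mt)$. Put $\bar\phi(y)=\mathsf E\phi_\ell(y+\zeta)$. Taking $t=\varepsilon/L$ shows that, everywhere,
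$$|\bar\phi-\phi_\ell|\le Lt+2q/(Mt)=2\varepsilon.$$
The Fourier transform of $\phi_\ell$ is bounded by $(2b)^q$. By Fourier inversion, $\bar\phi(y)=\mathsf E_c[\psi(c)\exp(\mathrm i\langle c,y\rangle)]$ for some $\psi$ with $|\psi|\le(2bM/\pi)^q\le(bM)^q$. The lemma follows from (11). $\square$

**Proof of Theorem 1.2.** With probability at least $0.97$, the events (E1), (E2) and the conclusion of Lemma 3.3 all hold. Consider the pair $(\theta,\tau)$ of (8). By Lemma 3.1, its search reaches Step 4 with a member of $\mathcal P$. Sum Lemma 3.4 over the short bags, and use (7) and Lemma 3.3. Each LTF recorded at this node has expected value at least
$$\tau-4\varepsilon-12(bM)^q\alpha\ge\mathrm{OPT}_\gamma-20\varepsilon.$$
Values lie in $[0,1]$, so each sample has value at least $\mathrm{OPT}_\gamma-21\varepsilon$ with probability at least $\varepsilon$. One of the $\lceil5/\varepsilon\rceil$ samples does so with probability at least $0.99$.

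Each node solves a convex program of size $m\,d^{O(k)}$, plus the constraints added along its path. The total time is $\mathrm{poly}(n,m)\,d^{k^{O(k)}}$. $\square$

## 4 Hardness Result

**Proof of Theorem 1.4.** We reduce from positive 1-in-3 SAT [23]. There are $N$ variables, each occurring in some clause. A clause is a set of three distinct variables, exactly one of which must be true.

Let $d=2N+1$, with coordinates $0$ and $i,i'$ for $i\in[N]$. Consider the equations
$$w_i+w_{i'}=w_0\quad(i\in[N]),\qquad w_i+w_j+w_l=w_0\quad(\{i,j,l\}\text{ a clause}).$$
Each has the form $\langle a,w\rangle=0$ with $\|a\|\le2$. Let $T_a$ be the reflection in $a^\perp$, and let $T_i$ negate coordinate $i$. To sample a bag, draw $g$ and choose uniformly among the following $N_0\le d^3$ tests. Every bag has proportion $1/2$.

- The bag $\{g,-g\}$.
- For each equation $a$, the bag $\{g,-T_ag\}$.
- For each $i\in[N]$, the bag $\{g,\ T_iT_{i'}g,\ -T_ig,\ -T_{i'}g\}$.

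Every member of every bag has law $N(0,I)$.

*YES Case.* Given a satisfying assignment, set $w_0=1$, let $w_i\in\{0,1\}$ be the value of variable $i$, and set $w_{i'}=1-w_i$. Then $T_aw=w$ for all equations, and for each $i$ one of $T_i,T_{i'}$ fixes $w$. So the values of $\langle w,\cdot\rangle$ on each bag come in opposite pairs. Hence $\mathsf{pos}(\langle w,\cdot\rangle)$ satisfies the bag almost surely.

*Decoding.* Let $\zeta=1/(22\sqrt d)$ and $\varepsilon=\zeta^3/(625N_0)$. Suppose $\mathsf{pos}(\langle w,\cdot\rangle-\theta)$ satisfies a bag with probability at least $1-\varepsilon$. It then fails each test with probability at most $N_0\varepsilon$.

The first test forces $w\ne0$, so assume $\|w\|=1$. It also gives $\Pr[|\langle w,g\rangle|<|\theta|]\le N_0\varepsilon$. Therefore, after replacing $\theta$ by 0, each test fails with probability at most $5N_0\varepsilon=(\zeta/5)^3$.

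The test for equation $a$ now fails with probability $\angle(w,T_aw)/\pi\ge|\langle a,w\rangle|/\pi$. So every equation holds up to an error of $\zeta$.

For the test of variable $i$, write $\langle w,g\rangle=Z_1+Z_2+Z_3$, where $Z_1=w_ig_i$ and $Z_2=w_{i'}g_{i'}$. The four values on the bag are
$$Z_3\pm(Z_1+Z_2),\qquad-Z_3\pm(Z_1-Z_2).$$
An odd number of them are positive when $|Z_3|$ lies strictly between $|Z_1+Z_2|$ and $|Z_1-Z_2|$. This happens whenever all three $|Z_j|$ lie in $(\zeta/2,\zeta)$. The $Z_j$ are independent centered Gaussians. If all their standard deviations were in $[\zeta,1]$, this event would have probability greater than $(\zeta/5)^3$. So one of the standard deviations is below $\zeta$.

If it is that of $Z_3$, then all coordinates other than $i,i'$ are below $\zeta$ in magnitude, and a clause containing $i$ gives $|w_i|\le4\zeta$. In every case, therefore, $\min(|w_i|,|w_{i'}|)\le4\zeta$.

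Set $\chi_i=1$ if $|w_i|>|w_{i'}|$, and $\chi_i=0$ otherwise. Then $w_i$ is within $5\zeta$ of $\chi_iw_0$, and $w_{i'}$ is within $5\zeta$ of $(1-\chi_i)w_0$. Since $\|w\|=1$, we get $|w_0|\ge1/\sqrt d-5\zeta=17\zeta$. Each clause equation gives
$$|\chi_i+\chi_j+\chi_l-1|\cdot|w_0|\le16\zeta.$$
So $\chi$ is a satisfying assignment. A learner running in time $\mathrm{poly}(d,1/\varepsilon)$ would thus find satisfying assignments in randomized polynomial time. $\square$

*Remark.* The margin in Theorem 1.2 cannot be dropped unless NP $\subseteq$ BPP. Scale a hard instance of [22] into the unit ball and sample bags from it. The resulting vectors are 2-subgaussian.

## 5 Conclusions

For fixed bag size and accuracy, LTFs can be properly learned from label proportions in polynomial time whenever the marginal is log-concave, however the bags are formed. The same holds for the $\ell_1$ and $\ell_2^2$ objectives with bags of any size. So arbitrary grouping alone does not cause the constant-factor hardness of [21, 22]. Our results make no claim about the approximation ratio for worst-case feature-vectors.

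The algorithm is far from practical. Theorem 1.4 rules out a fully polynomial scheme unless NP = RP, but leaves room for time $d^{\mathrm{poly}(q/\varepsilon)}$. Whether this is achievable is the main question we leave open.

## A Proof of Lemma 3.2

### A.1 Moments of a Lipschitz image of a Gaussian

**Lemma A.1.** *Let $\xi$ be a centered 1-Lipschitz image of a standard Gaussian vector. Let $Q_j(u)$ be the homogeneous part of degree $j$ of*
$$Q(u)=\exp(-\|u\|^2/2)\,\mathsf E\exp\langle u,\xi\rangle.$$
*Then $Q_j(u)=\sum_{l\le j/2}\langle u^{\otimes l},A_{j,l}u^{\otimes(j-l)}\rangle$ for matrices with $\sum_l\|A_{j,l}\|\le2^j/\sqrt{j!}$.*

*Proof.* We use the standard martingale representation of a Lipschitz image (see [14, Sec. 2.4]). Write $\xi=\Phi(W_1)$ for a Brownian motion $W$. Then $\xi=\int_0^1\Gamma_t\,dW_t$, where $\Gamma_t=\mathsf E[\nabla\Phi(W_1)\mid W_t]$ has norm at most 1. Let $S=\int_0^1\Gamma_t\Gamma_t^{\mathsf T}dt$, so that $0\preceq S\preceq I$.

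Define the iterated integrals $I_0=1$ and $I_a(t)=\int_0^tI_{a-1}(t')\otimes\Gamma_{t'}\,dW_{t'}$. For a fixed tensor $T$, let $T[I]$ denote its contraction with $I$. If $T$ has order $a$, Itô's isometry gives
$$\mathsf E\langle T,I_a(t)\rangle^2\le\int_0^t\mathsf E\|T[I_{a-1}(t')]\|^2dt'.$$
Apply this inductively to the slices of $T$. We obtain, for every $T$ of order at least $a$,
$$\mathsf E\|T[I_a(t)]\|_F^2\le\|T\|_F^2\,t^a/a!. \tag{12}$$

Write $I_a=I_a(1)$. The exponential martingale has the expansion [20, Ch. IV]
$$\exp\big(\langle u,\xi\rangle-\tfrac12u^{\mathsf T}Su\big)=\sum_a\langle I_a,u^{\otimes a}\rangle.$$
Multiply by $\exp(-\frac12u^{\mathsf T}(I-S)u)$ and take expectations in each degree. This gives
$$Q_j(u)=\sum_{a+2l=j}\frac{(-1)^l}{2^ll!}\,\mathsf E\Big[\langle I_a,u^{\otimes a}\rangle\,\langle u^{\otimes l},(I-S)^{\otimes l}u^{\otimes l}\rangle\Big].$$
The expectation equals $\langle u^{\otimes l},Au^{\otimes(l+a)}\rangle$ for the linear map $A:T\mapsto\mathsf E[(I-S)^{\otimes l}\,T[I_a]]$. By (12) and $\|I-S\|\le1$, this map has norm at most $1/\sqrt{a!}$. Since $2^ll!\ge\sqrt{(2l)!}$, the norms sum to at most
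$$\sum_l\frac1{\sqrt{(2l)!\,(j-2l)!}}=\frac1{\sqrt{j!}}\sum_l\binom j{2l}^{1/2}\le\frac{2^j}{\sqrt{j!}}.\qquad\square$$

### A.2 A Cramér theorem for polynomials

**Lemma A.2.** *Let $\lambda\ge2$ and $r_0=\sqrt k/(8\lambda)\ge1$. Let $P(t)=\sum_{j\le k}p_jt^j$ and $\bar Q(t)=\sum_{j\le k}\bar q_jt^j$ satisfy $p_0=\bar q_0=1$, $p_1=0$, and $|p_j|,|\bar q_j|\le\lambda^j/\sqrt{j!}$. Suppose that the coefficients of $t,\dots,t^k$ in $P\bar Q$ have magnitude at most $k^{-k}$. Then for complex $t$ with $|t|\le r_0/2$,*
$$P(t)=\exp\big(p_2t^2+\mathcal E(t)\big),\qquad|\mathcal E(t)|\le64\lambda^3|t|^3/\sqrt k.$$

*Proof.* The coefficient of $t^j$ in $P\bar Q$ has magnitude at most $(2\lambda)^j/\sqrt{j!}$. For $j>k$ and $|t|\le r_0$, the corresponding term is at most $(\sqrt k/4)^j/\sqrt{j!}\le2^{-j}$. So on this disc,
$$|P\bar Q-1|\le k\cdot k^{-k}\cdot k^{k/2}+2^{-k}<1.$$
Hence $P$ has no zero in the disc, and $\log P$ is analytic there with $\log P(0)=0$. By Cauchy–Schwarz,
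$$|P(t)|\le\sum_j\frac{(\lambda r_0)^j}{\sqrt{j!}}\le\sqrt2\exp(\lambda^2r_0^2)\le\exp(2\lambda^2r_0^2).$$
Thus $\mathrm{Re}\log P\le2\lambda^2r_0^2$. By Carathéodory's inequality, the $j$th Taylor coefficient of $\log P$ has magnitude at most $4\lambda^2r_0^{2-j}$. The first two coefficients are $0$ and $p_2$. For $|t|\le r_0/2$, the remaining terms sum to at most $8\lambda^2|t|^3/r_0$. $\square$

### A.3 Completing the proof

Let $t_0=2c_1\rho$ and $z=s/t_0$. By Theorem 2.1(a), $2z\preceq_{\rm cx}g$.

We may assume that $z$ is finitely supported. Indeed, its conditional expectations along a generating sequence of finite partitions obey the same domination and converge to $z$ almost surely, and the set $\{\mathrm{def}\le\alpha\}$ is closed.

Take the coupling $g=z+\xi$ of Theorem 2.1(b). For each value of $z$, let $Q^z=\sum_jQ^z_j$ be the series of Lemma A.1 for the conditional law of $\xi$. For $j\le k$ set
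$$p_j=\tilde{\mathsf E}\langle u,z\rangle^j/j!,\qquad\bar q_j=\tilde{\mathsf E}Q_j^z(u),$$
and let $\lambda=2/\sqrt\alpha$. Clearly $p_0=\bar q_0=1$ and $p_1=0$. We show that the other hypotheses of Lemma A.2 hold with probability at least $1-\alpha$ over $z$.

*Size of the coefficients.* Cauchy–Schwarz and $\tilde{\mathsf E}\|u\|^{2l}\le1$ give $|\tilde{\mathsf E}\langle u^{\otimes l},Au^{\otimes l'}\rangle|\le\|A\|$. So $|\bar q_j|\le2^j/\sqrt{j!}$ by Lemma A.1.

The function $\mu_j(z)=\tilde{\mathsf E}\langle u,z\rangle^{2j}$ is convex, because its second derivative in any direction is the pseudo-expectation of a square. Therefore
$$\mathsf E\mu_j(z)\le4^{-j}\,\mathsf E\mu_j(g)=4^{-j}(2j-1)!!\;\tilde{\mathsf E}\|u\|^{2j}\le j!. \tag{13}$$
By Markov's inequality, $\mu_j(z)\le\lambda^{2j}j!$ for all $1\le j\le k$, except with probability $1/(\lambda^2-1)\le\alpha/3$. On this event $|p_j|\le\sqrt{\mu_j(z)}/j!\le\lambda^j/\sqrt{j!}$.

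*Coefficients of the product.* Since $g=z+\xi$,
$$\exp\langle u,z\rangle\cdot Q^z(u)=\mathsf E\big[\exp(\langle u,g\rangle-\|u\|^2/2)\bigm|z\big]. \tag{14}$$
The part of degree $j$ on the right is $h_j(u)=\mathsf E[\langle\mathrm{He}_j(g),u^{\otimes j}\rangle\mid z]/j!$. Here $\mathrm{He}_j$ is the Hermite tensor, which satisfies $\mathsf E\langle\mathrm{He}_j(g),T\rangle^2=j!\,\|T\|_F^2$ for symmetric $T$. By Jensen's inequality,
$$\mathsf E_z(\tilde{\mathsf E}h_j)^2\le\|\tilde{\mathsf E}u^{\otimes j}\|_F^2.$$

Flatness, applied to linear forms, gives $\|\Sigma\|\le\delta$. For an index sequence $\mathbf a\in[d]^{j-1}$, let $u_{\mathbf a}$ be the corresponding monomial. Cauchy–Schwarz gives $\|\tilde{\mathsf E}[u\,u_{\mathbf a}]\|^2\le\|\Sigma\|\,\tilde{\mathsf E}u_{\mathbf a}^2$. Summing over $\mathbf a$,
$$\mathsf E_z(\tilde{\mathsf E}h_j)^2\le\delta\,\tilde{\mathsf E}\|u\|^{2j-2}\le\delta\qquad(1\le j\le k). \tag{15}$$

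Now apply $\tilde{\mathsf E}$ to the part of degree $j$ in (14):
$$\sum_{l\le j}p_l\,\bar q_{j-l}=\tilde{\mathsf E}h_j-\sum_{l\le j}\frac1{l!}\,\widetilde{\mathrm{Cov}}\big(\langle u,z\rangle^l,\,Q^z_{j-l}(u)\big). \tag{16}$$
We have $2^j/\sqrt{j!}\le4$ for all $j$. So flatness and Lemma A.1 give $\widetilde{\mathrm{Var}}(Q^z_{j-l})^{1/2}\le4\sqrt\delta$ for every $z$. The $l$th covariance in (16) is thus at most $4\sqrt{\delta\mu_l(z)}$ in magnitude. By (13) and (15), the expected magnitude of (16) is at most
$$\sqrt\delta+4\sqrt\delta\sum_l\frac1{\sqrt{l!}}\le15\sqrt\delta=15k^{-2k}.$$
By Markov's inequality, these $k$ coefficients all have magnitude at most $k^{-k}$, except with probability $15k^{1-k}\le\alpha/2$.

*Conclusion.* Since $k\ge(C_0\rho/\alpha)^6$ with $C_0$ large, we have $t_0\le r_0/2$ and $64\lambda^3t_0^3/\sqrt k\le\alpha/4$. Apply Lemma A.2 at $t=\mathrm it_0$, and note that $p_2t_0^2=\|s\|_\Sigma^2/2$. This gives
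$$\big|P(\mathrm it_0)-\exp(-\tfrac12\|s\|_\Sigma^2)\big|\le\exp(\alpha/4)-1\le\alpha/2.$$
The top term of $P(\mathrm it_0)$ has magnitude
$$\tilde{\mathsf E}\langle u,s\rangle^k/k!=p_kt_0^k\le(\lambda t_0)^k/\sqrt{k!}\le2^{-k}\le\alpha/4.$$
Hence $\mathrm{def}(s)\le\alpha/2+2\cdot\alpha/4=\alpha$. $\square$

## B Proof of Lemma 3.3

Decompose each $x_i=s_i+e_i$ as in (1), with $\eta$ from (3). Draw these decompositions independently given the vectors, so that the groups remain independent.

Let $\mathcal W$ be the polytope of distributions on $[n]^q$ under which each index occurs in the tuple with probability at most $\Delta/n$. Every $\Delta$-spread instance gives a point of $\mathcal W$, and $\mathcal W$ does not depend on the vectors. We may assume it is nonempty. For a tuple $(i_1,\dots,i_q)$ and $c\in[-M,M]^q$, put
$$s=2\sum_ac_as_{i_a},\qquad e=2\sum_ac_ae_{i_a}.$$
Let $r_1=\rho\sqrt{2d/\alpha}$. For $\tilde{\mathsf E}\in\mathcal P$ define
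$$G(s,e)=\begin{cases}\min\{2,\ \mathrm{def}(s)+2\|e\|_\Sigma\}&\text{if }\|s\|,\|e\|\le r_1,\\ 2&\text{otherwise.}\end{cases}$$
Then $\mathrm{gap}(s+e)\le G(s,e)$. Let $\Psi(\tilde{\mathsf E})$ be the maximum over $\mathcal W$ of the average of $G(s,e)$ over the tuple and $c$. It suffices to show that, with probability at least $0.99$, $\Psi\le11\alpha$ on all of $\mathcal P$.

*Expectation.* Fix $\tilde{\mathsf E}$. Draw the data, take the first maximizing vertex of $\mathcal W$, draw a tuple from it, and draw $c$ independently. Although the tuple depends on the data, every position $a$ and every function $F\ge0$ satisfy
$$\mathsf EF(s_{i_a},e_{i_a})\le\frac\Delta n\sum_i\mathsf EF(s_i,e_i).$$
Hence $\mathsf E\,e_{i_a}e_{i_a}^{\mathsf T}\preceq\Delta\eta^2I$. By Jensen's inequality, $s_{i_a}$ is $2\Delta K(\eta)$-subgaussian.

Triangle inequalities, which need no independence, now show that $s$ is $\rho$-subgaussian and $\mathsf E\,ee^{\mathsf T}\preceq4\alpha^2I$. The vector $s$ is centered because $c$ is symmetric. We obtain three bounds:

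- $\Pr[\mathrm{def}(s)>\alpha]\le\alpha$, by Lemma 3.2.
- $\mathsf E\|e\|_\Sigma\le2\alpha$, since $\mathrm{tr}\,\Sigma\le1$.
- $\Pr[\max(\|s\|,\|e\|)>r_1]\le2d\rho^2/r_1^2=\alpha$, by Markov's inequality.

Together they give $\mathsf E\Psi(\tilde{\mathsf E})\le3\alpha+4\alpha+2\alpha=9\alpha$.

*Concentration.* Under any point of $\mathcal W$, the tuples that meet a given group have total weight at most $q\Delta/n$. So changing one group changes $\Psi(\tilde{\mathsf E})$ by at most $2q\Delta/n$. By McDiarmid's inequality,
$$\Pr[\Psi(\tilde{\mathsf E})>10\alpha]\le\exp\big(-\alpha^2n/(2q^2\Delta^2)\big). \tag{17}$$

*Union bound.* The function $G$ depends on $\tilde{\mathsf E}$ only through its moments of degree at most $k$. There are at most $(d+1)^k$ of them, and each lies in $[-1,1]$. Suppose each moment changes by at most $\zeta$. For $\|s\|,\|e\|\le r_1$, this changes $\tilde{\mathsf E}\langle u,s\rangle^j$ by at most $\zeta(\sqrt d\,r_1)^j$, and $\|e\|_\Sigma$ by at most $\sqrt{\zeta d}\,r_1$. So for some $\zeta=(dk)^{-O(k)}$, the function $G$ changes by at most $\alpha$ everywhere.

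Thus $\mathcal P$ has a fixed subset of size $\exp(d^{O(k)})$ whose functions $G$ approximate all the others to within $\alpha$. Since $q,\Delta,1/\alpha\le k$, a union bound using (17) succeeds once $n\ge d^{O(k)}$. $\square$

## C Proof of Theorem 1.1

We obtain error $O(\varepsilon)$, and the theorem follows by rescaling $\varepsilon$.

*Normalization.* Taking one random member from each of $\mathrm{poly}(d)$ bags gives independent samples from the marginal. They determine its affine hull almost surely, and we restrict to that hull. If its dimension is below 2, enumerating the LTFs on the sample replaces Theorem 1.2 in what follows.

With probability at least $0.99$, the empirical mean and covariance give an affine change of coordinates after which the marginal $x$ satisfies
$$\|\mathsf Ex\|\le\tfrac12,\qquad\tfrac14I\preceq\mathrm{Cov}(x)\preceq\tfrac34I.$$
Such a change preserves the class of LTFs. Now $\mathsf Exx^{\mathsf T}\preceq I$, and $x$ is a bounded shift of a contraction of an isotropic log-concave vector. By Theorem 1.3 it is $K$-nearly subgaussian with $K(\eta)=O(1/\eta)$.

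A log-concave density on $\mathbb R$ with variance at least $1/4$ is bounded by 2 [17]. Hence, for all unit $w$ and all $\theta$,
$$\Pr[|\langle w,x\rangle-\theta|<\gamma]\le4\gamma. \tag{18}$$

*Part 1.* Draw $m$ fresh bags. List each in a uniformly random order, and pad the list to length $q$ with copies of its first entry. Every entry then has the law of $x$. Give the $n=qm$ entries distinct indices, and let each list be both a group and a bag. Its reward is the indicator that the original bag is satisfied. This instance is $q$-spread. Apply Theorem 1.2 with $\gamma=\varepsilon/(4q)$.

Fix an LTF with a unit normal vector whose expected reward is within $\varepsilon$ of the supremum over all LTFs. One exists, because constant classifiers are limits as $|\theta|\to\infty$. By (18), a random list violates its margin with probability at most $\varepsilon$. By Hoeffding's inequality, with probability at least $0.99$, $\mathrm{OPT}_\gamma$ is at least the supremum minus $3\varepsilon$.

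LTFs induce at most $(qm+1)^{d+1}$ labelings of $qm$ points. So with probability at least $0.99$, the value of every LTF is within $O(\sqrt{d\log(qm)/m})\le\varepsilon$ of its expected reward. The output is therefore $O(\varepsilon)$-optimal with probability at least $0.9$.

With these parameters, (3) gives $k=(q/\varepsilon)^{O(q)}$. The algorithm uses $d^{O(k)}$ bags and time $d^{k^{O(k)}}$.

*Part 2.* Let $q=\lceil1/\varepsilon^2\rceil$. Replace each sampled bag $B$ by a list $B'$ of $q$ of its members, drawn uniformly with replacement. Use the reward $1-|F(B')-\sigma|^p$. Again every entry has the law of $x$.

For every fixed classifier $F$ we have $\mathsf E|F(B')-F(B)|\le1/(2\sqrt q)\le\varepsilon/2$. The loss is 2-Lipschitz in the predicted proportion, so the expected loss of every $F$ changes by at most $\varepsilon$. The argument of part 1 now applies unchanged. $\square$
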